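# TOTAL VARIATION ASYMPTOTICS FOR CONVEX LASSO-TYPE ESTIMATORS WITH SUB-GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

We study least squares estimators with a penalty proportional to $\sum|\beta_j|^\gamma$, $\gamma\ge1$, when the number $p$ of parameters grows with the sample size $n$. The covariate vectors are i.i.d. and sub-Gaussian, and may be discrete. The errors are sub-Gaussian, are independent of the covariates and have a normal component. Let $d$ be $p$ plus a squared bias term. We show that the approximation of Knight and Fu holds in total variation, for the unconditional law of the entire estimator, if $d=o(n^{2/3})$. If quadratic forms in the covariates have variances of no larger order than in the normal case, then adjusting two constants extends the range to $d=o(n)$. The error is then $O(d/n)$ when the errors have zero third moment. Neither range can be enlarged in general.

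**1. Introduction.** Suppose that

$$Y_i=x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the pairs $(x_i,\varepsilon_i)$ are i.i.d., $x_i\in\mathbb R^p$ has mean $0$ and nonsingular covariance matrix $C$, and $\varepsilon_i$ is independent of $x_i$ with mean $0$ and variance $\sigma^2$. For $\lambda\ge0$ and $\gamma\ge1$, let $\hat\beta$ be a measurable minimizer of

$$\sum_{i=1}^n(Y_i-x_i^T\phi)^2+\lambda\sum_{j=1}^p|\phi_j|^\gamma,\tag{2}$$

and put $\hat u=\sqrt n(\hat\beta-\beta)$. These are the convex members of the Bridge family of Frank and Friedman (1993), with $\gamma=1$ giving the Lasso [Tibshirani (1996)].

Take $W\sim N(0,\sigma^2C)$ and, for $\tau,\zeta>0$, let $u_{\tau,\zeta}$ minimize

$$V_{\tau,\zeta}(u)=-2\zeta\tau\,u^TW+\zeta\,u^TCu+\lambda\sum_{j=1}^p\big[|\beta_j+u_j/\sqrt n|^\gamma-|\beta_j|^\gamma\big].\tag{3}$$

Knight and Fu (2000, Theorem 2) proved that if $p$, $\beta$ and $C$ are fixed and $\lambda/\sqrt n$ converges, then $\hat u$ converges in distribution to the minimizer of the pointwise limit of $V_{1,1}$. We leave the penalty unexpanded, so that small coefficients are also covered, and call the law of $u_{1,1}$ the *Knight–Fu approximation*.

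Our question is how large $p$ may be. All quantities may depend on $n$. We measure error by the total variation distance $d_{TV}$ between laws, which controls every event, including those that concern the selected model.

Write $\tilde x_i=C^{-1/2}x_i$. We assume throughout that, for some constant $\kappa$,

$$E\exp\{(e^T\tilde x_1)^2/\kappa^2\}\le2\quad\text{for all unit vectors }e,\tag{4}$$

and that $\varepsilon_1=\varepsilon_1'+\varepsilon_1''$ with independent summands satisfying

$$\varepsilon_1''\sim N(0,\sigma_0^2),\quad\sigma_0>0,\qquad E\exp\{\varepsilon_1'^2/(\kappa\sigma_0)^2\}\le2.\tag{5}$$

Normal errors and finite normal mixtures satisfy (5). The letters $K$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the Euclidean, Frobenius and $L^q$ norms.

The bounds involve three numbers. Two of them are

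$$\Lambda=1+\sup_{\|B\|_F\le1}\operatorname{Var}(\tilde x_1^TB\tilde x_1),\qquad \omega=\frac{(E\varepsilon_1^3)^2}{\sigma^6}\,E(\tilde x_1^T\tilde x_2)^3.\tag{6}$$

The index $\Lambda$ is bounded when $x_1$ is a linear image of a vector with independent, standardized, uniformly sub-Gaussian coordinates. It is also bounded when $\tilde x_1$ has a bounded Poincaré constant. In all cases

$$\Lambda\le Kp,\qquad 0\le\omega\le K\min(\Lambda p,\ p^{3/2}).\tag{7}$$

The first bound follows by diagonalizing the symmetric part of $B$. For the second, $E(\tilde x_1^T\tilde x_2)^3=\sum_j\|E[(\tilde x_1\tilde x_1^T-I)\tilde x_{1j}]\|_F^2$ is at most $\Lambda p$ by Cauchy–Schwarz, and at most $KE|\tilde x_1|^3$ by (4).

The third number is

$$d=p+\sigma^{-2}\,u^{\circ T}Cu^\circ,\tag{8}$$

where $u^\circ$ minimizes $V_{1,1}$ when $W=0$. For the Lasso with $\lambda=O(\sigma\sqrt n)$ and the eigenvalues of $C$ bounded away from zero, $d=O(p)$ uniformly in $\beta$ (see Section 2).

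Earlier work with growing $p$ is mainly of three kinds. Oracle theorems assume signals strong enough for consistent selection; see Huang, Horowitz and Ma (2008) for $\gamma<1$, and Choudhury and Das (2026) for the Lasso. A second group treats coordinates or linear functionals. It includes Portnoy (1985) and Louart (2026) on $M$-estimators, and Javanmard and Montanari (2018) and Bellec and Zhang (2022) on the debiased Lasso with normal covariates. The exponent $2/3$ occurs in Portnoy's work and in that of Bellec and Zhang, whose degrees-of-freedom adjustment corresponds to our $\zeta$.

Closest to this paper is the third group. The approximation by $u_{\tau,\zeta}$, and equations (10) below for $\tau$ and $\zeta$, come from Bayati and Montanari (2012) and Celentano, Montanari and Wei (2023), who assume normal covariates. Han and Shen (2023) treat independent nonnormal entries. These results allow $p$ proportional to $n$, but their description of the whole vector is a law of large numbers: Lipschitz functions of $\hat u/\sqrt p$ concentrate near predicted values. This does not determine the law of the selected model or the fluctuations of the loss. We know of no earlier total variation approximation for nonnormal designs in the ranges considered here.

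Our proof replaces the observations one at a time, in the manner of Lindeberg [see Korada and Montanari (2011)]. Like Zhai (2018), we compare densities rather than smooth test functions. Each observation is traded for a small isotropic Gaussian observation, as in the interpolation method of Barbier and Macris (2019), with a weight suggested by leave-one-out calculations [El Karoui et al. (2013)]. Densities are obtained from the optimality conditions, as in Zhou (2014). The main new step is Lemma B in the Appendix, which writes the effect of one observation as an exact Gaussian divergence and bounds it with no smoothness assumption on the penalty.

Section 2 contains the approximation theorems, and Section 3 shows that their ranges are sharp. Section 4 discusses a sparse case with $p>n$ and the limits of the results.

**2. Limiting distributions.** It is convenient to use the coordinates $v=C^{1/2}u$ and the convex function

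$$f(v)=\frac\lambda2\sum_{j=1}^p\big|\beta_j+(C^{-1/2}v)_j/\sqrt n\big|^\gamma .$$

For a positive definite matrix $G$, let $v[G,y]$ minimize $\frac12v^TGv-y^Tv+f(v)$. It is characterized by $y-Gv\in\partial f(v)$. The map $y\mapsto v[G,y]$ is the gradient of a convex function and has Lipschitz constant $1/\lambda_{\min}(G)$. With $W=\sigma C^{1/2}Z$ we have $C^{1/2}u_{\tau,\zeta}=v[\zeta I,\zeta\tau\sigma Z]$.

Put $v^\circ=v[I,0]=C^{1/2}u^\circ$. Since $v^\circ=v[G,(G-I)v^\circ]$,

$$|v[G,y]|\le|v^\circ|+\frac{|y-(G-I)v^\circ|}{\lambda_{\min}(G)}.\tag{9}$$

By monotonicity of $\partial f$, the norm of $v^\circ$ is at most that of any element of $\partial f(0)$. Hence

$$d\le p+\frac{\lambda^2\gamma^2}{4n\sigma^2}\,s_\beta^TC^{-1}s_\beta,$$

where $s_\beta$ has entries $\operatorname{sgn}(\beta_j)|\beta_j|^{\gamma-1}$, taken to be $0$ when $\beta_j=0$.

The adjusted constants solve

$$\tau^2=1+\frac{E[u_{\tau,\zeta}^TCu_{\tau,\zeta}]}{n\sigma^2},\qquad \zeta=1-\frac{E[u_{\tau,\zeta}^TW]}{n\sigma^2\tau}.\tag{10}$$

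These equations involve the laws of $x_1$ and $\varepsilon_1$ only through $C$ and $\sigma$.

LEMMA 1. *If $d\le n/4$, then (10) has a solution in $[1,2]\times[1/2,1]$. Every such solution satisfies $\tau^2-1\le8d/n$ and $1-\zeta\le p/n$.*

PROOF. Let $(\tau,\zeta)$ lie in the rectangle and let $v=v[\zeta I,\zeta\tau\sigma Z]$. By (9), $|v|\le2|v^\circ|+2\sigma|Z|$, so $E|v|^2\le8\sigma^2d$. Integration by parts gives $0\le E[Z^Tv]\le\tau\sigma p$. The right-hand sides of (10) therefore lie in $[1,1+8d/n]$ and $[1-p/n,1]$. They are continuous in $(\tau,\zeta)$, and Brouwer's theorem applies. □

Given such a solution, define

$$\widehat W=\frac1{\zeta\tau}\Big\{\zeta C\hat u+\frac1{\sqrt n}\sum_{i=1}^nx_i(Y_i-x_i^T\hat\beta)\Big\}.$$

The optimality conditions for (2) say that $\hat u$ minimizes (3) when $W$ is replaced by $\widehat W$.

THEOREM 1. *Assume (1), (4), (5), $\gamma\ge1$ and $d\le n/4$. If $(\tau,\zeta)\in[1,2]\times[1/2,1]$ solves (10), then*

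$$d_{TV}(\hat u,u_{\tau,\zeta})\le d_{TV}(\widehat W,W)\le K\Big(\frac{\sqrt\Lambda\,d}{n}+\sqrt{\frac\omega n}\Big).\tag{11}$$

*In particular, both distances tend to $0$ if $\kappa$ and $\Lambda$ are bounded and $d=o(n)$.*

PROOF. The first inequality follows from the remark above, and the last assertion from (7). Let $\theta$ be the expression in parentheses in (11), so that $\theta\ge1/n$. We may assume that $\theta$ is less than any prescribed constant $c$. Then $d\le cn$ and $n$ is large. Only the convexity of $f$ will be used, so we may rescale to make $\sigma_0=4$, which gives $4\le\sigma\le K$. We write $x_i$ for $\tilde x_i$.

We use two standard facts [Vershynin (2018), Chapters 4 and 6]. A centered sub-Gaussian vector has squared norm at most $K(p+t)$ with probability at least $1-e^{-t}$. If $p\le cn$ and $k\le n$, then $n^{-1}\sum_{i\le k}(x_ix_i^T-I)$ has operator norm at most $1/4$ with probability at least $1-2e^{-cn}$.

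*Step 1: bounded covariates.* Fix a small $c_1>0$. Conditioning $x_1$ on $|x_1|^2\le c_1n$ changes its law and its first three moments by exponentially small amounts. Mix the conditioned law, with weight $1-n^{-2}$, with an affine image of the uniform law on $\{-1,1\}^p$, chosen to restore mean $0$ and covariance $I$. The required affine map is exponentially close to the identity, so the mixture is supported in $\{|x|^2\le c_1n\}$.

The mixture satisfies (4) with a constant $\kappa'\ge\kappa$ depending only on $\kappa$. We take $c_1$ to be the constant of Lemma B for $\kappa'$. The modification increases $\Lambda$ by at most a factor $K$ and $\sqrt\omega$ by at most $Kp^{3/2}/n^2$. It moves the law of the sample by at most $2/n$ in total variation. We may therefore assume that $|x_i|^2\le c_1n$.

*Step 2: hybrid problems.* Put

$$a_i=x_i/\sqrt n,\qquad b=\zeta\tau\sigma,\qquad \chi=1/\zeta-1,\qquad M=n\sigma^2(\tau^2-1).$$

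Then $b\ge2$ and $b^2=\zeta^2(\sigma^2+M/n)$, and $M+n\chi\le Kd$ by Lemma 1. Let $Z_1,\dots,Z_n$ be independent $N(0,I)$ vectors, independent of the data. For $0\le k\le n$ define

$$S_k=\sum_{i\le k}a_ia_i^T,\qquad G_k=S_k+\frac{n-k}n\zeta I,\qquad T_k=\sum_{i\le k}a_i\varepsilon_i+\frac b{\sqrt n}\sum_{i>k}Z_i .$$

Let $v_k=v[G_k,T_k]$ and $w_k=T_k-G_kv_k$, with $v_n=C^{1/2}\hat u$ also when $G_n$ is singular. The vector $C^{1/2}(\zeta v_k+w_k)/(\zeta\tau)$ equals $\widehat W$ for $k=n$ and has the law of $W$ for $k=0$. It is thus enough to compare consecutive pairs $(v_k,w_k)$.

We track two statistics along the way. Given all the $(x_i,\varepsilon_i')$, the vector $T_k$ is normal with covariance $N_k=16S_k+b^2(n-k)I/n$. When $N_k\succeq I$, we can write it, conditionally, as $\xi_k\sim N(0,I)$ plus an independent normal vector. Define

$$\Psi(v,\xi)=\frac{\big||v|^2-M\big|+|\xi^Tv-n\chi|}{\sqrt d},\qquad \psi_k=E\big[\Psi(v_k,\xi_k)\wedge n^2;\ N_k\succeq I\big].$$

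By (10) and integration by parts, $E|v_0|^2=M$ and $E[\xi_0^Tv_0]=E[T_0^Tv_0]/b^2=n\chi$. Both statistics have variance at most $Kd$ by the Gaussian Poincaré inequality. Hence $\psi_0\le K$.

*Step 3: one replacement.* Fix $1\le k\le n$. The part common to problems $k-1$ and $k$ is

$$G=G_k-a_ka_k^T=G_{k-1}-\zeta I/n,\qquad T=T_k-a_k\varepsilon_k=T_{k-1}-bZ_k/\sqrt n.$$

Let $A$ be the event that $S_{k-1}-(k-1)I/n$ has operator norm at most $1/4$. On $A$ we have $I/4\preceq G\preceq2I$, and the conditional covariance of $T$ is at least $2I$. On $A$ we may therefore realize $T$ as

$$T=y+\xi+z,$$

where $\xi$ and $z$ are $N(0,I)$ vectors independent of each other and of $(G,y)$. All of these are independent of $(x_k,\varepsilon_k,Z_k)$. On $A$, the vector $\xi$ can serve as both $\xi_{k-1}$ and $\xi_k$.

Condition on $(G,y,\xi)$, and let $E_z$ denote expectation over $z$. Put

$$v(z)=v[G,y+\xi+z],\qquad w(z)=y+\xi+z-Gv(z).$$

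The map $v$ is 4-Lipschitz; let $J$ be its Jacobian. By the optimality conditions, $(v_k,w_k)$ and $(v_{k-1},w_{k-1})$ both have the form $(v(z'),w(z'))$, where, respectively,

$$z'+a_k\{a_k^Tv(z')-\varepsilon_k\}=z\qquad\text{and}\qquad z'+\zeta v(z')/n=z+bZ_k/\sqrt n .$$

Let $\rho$ and $\rho_0$ be the conditional densities of these two vectors $z'$ with respect to $N(0,I)$.

Set $D=d+|\xi|^2+E_z|v|^2$. By (9), $D\le K(d+|\xi|^2+|y|^2)$ on $A$. Outside an event of probability $e^{-cn}$ we have $\sum\varepsilon_i^2\le Kn$, and $T$ is then sub-Gaussian with constant $K$ given the errors. Since $y=T-\xi-z$, there is a constant $K_1$ such that

$$P\{A,\ D>K_1(d+t)\}\le3e^{-t}+e^{-cn}\qquad(t\ge0).$$

For $A'=A\cap\{D\le c_1n\}$ it follows that

$$1-P(A')\le Ke^{-cn},\qquad E[(D-K_1d)_+^2;A']\le K.\tag{12}$$

On $A'$, Lemma B gives $\|\rho_0-1\|_2\le K$ and

$$\|\rho-\rho_0\|_2\le\frac{K\sqrt D}{n^2}\Big(\sqrt{\Lambda D}+|U|+\sqrt d\,E_z\Psi\Big)+\frac{K\sqrt\omega}{n^{3/2}},\tag{13}$$

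where $\Psi=\Psi(v(z),\xi)$ and $U=E_z[\xi^Tv-\operatorname{tr}J]$.

*Step 4: averaging and summing.* As a function of $\xi$, the quantity $\xi^Tv-\operatorname{tr}J$ is a Gaussian divergence. Inequality (16) of the Appendix and (9) therefore give

$$E[U^2;A]\le KE[|v|^2+p;A]\le Kd.$$

On $A'$ we have $E_z\Psi\le KD\le n^2$. Since $|\nabla_z\Psi|\le(8|v|+4|\xi|)/\sqrt d$, both $\Psi$ and $\Psi\wedge n^2$ have conditional standard deviation at most $K\sqrt{D/d}$. Using also $\|\rho_0-1\|_2\le K$, we obtain

$$E_z\Psi\le E_z[\Psi\wedge n^2]+K\sqrt{D/d}\le E_z[\rho_0\cdot(\Psi\wedge n^2)]+K\sqrt{D/d}.$$

Thus $E[E_z\Psi;A']\le\psi_{k-1}+K$. Now write $D\le K_1d+(D-K_1d)_+$, and use $E_z\Psi\le KD$ on the second part. By (12),

$$E[D\,E_z\Psi;A']\le Kd(1+\psi_{k-1}).\tag{14}$$

Combining (12)–(14) with the bound on $U$ yields

$$\Delta_k:=E\big[\sqrt{D/d}\;\|\rho-\rho_0\|_2;\ A'\big]\le\frac Kn\Big(\theta+\frac dn\,\psi_{k-1}\Big).\tag{15}$$

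Because $E_z(\rho-\rho_0)=0$, the standard deviation bound for $\Psi\wedge n^2$ gives

$$\psi_k\le\psi_{k-1}+K\Delta_k+Kn^2e^{-cn}\le(1+K/n)\psi_{k-1}+K/n .$$

Hence $\psi_k\le K$ for all $k$, and (15) becomes $\Delta_k\le K\theta/n$. Finally, since $D\ge d$,

$$d_{TV}\big((v_k,w_k),(v_{k-1},w_{k-1})\big)\le\Delta_k+Ke^{-cn}\le K\theta/n .$$

Summing over $k$ proves (11). □

Theorem 1 needs no irrepresentable condition and no lower bound on the nonzero coefficients. Its constant does not depend on $\beta$, $\lambda$, $\gamma$ or $C$. The bound for $\widehat W$ also says that the debiased vector

$$\sqrt n\Big(\hat\beta+\frac1{n\zeta}C^{-1}\sum_ix_i(Y_i-x_i^T\hat\beta)-\beta\Big)$$

is close to $N(0,\tau^2\sigma^2C^{-1})$ in all $p$ coordinates jointly.

For smaller $d$ the adjustment can be dropped, and no condition on $\Lambda$ is needed.

THEOREM 2. *Assume (1), (4), (5) and $\gamma\ge1$. Then*

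$$d_{TV}(\hat u,u_{1,1})\le K\Big(\frac{d^{3/2}}n+\sqrt{\frac\omega n}\Big).$$

*In particular, the distance tends to $0$ if $\kappa$ is bounded and $d=o(n^{2/3})$.*

PROOF. We may assume $d\le cn$. By Theorem 1 and (7), it suffices to compare $u_{\tau,\zeta}$ with $u_{1,1}$. Put $v(z)=v[I,\sigma z]/\sigma$. Then $C^{1/2}u_{1,1}=\sigma v(Z)$ and $C^{1/2}u_{\tau,\zeta}=\sigma v(z')$, where

$$z'+(\zeta-1)v(z')=\zeta\tau Z.$$

Apply Lemma A with $\alpha_1=\zeta-1$ and $\alpha_2=\zeta^2\tau^2-1$, both of which are $O(d/n)$. The relative entropy of $N(0,I)$ with respect to the law of $z'$ is $-E\ell=-ER\le Kd^3/n^2$. Pinsker's inequality completes the bound, and the last assertion follows from (7). □

For fixed $p$, $\beta$, $C$ and $\sigma$, with $\lambda/\sqrt n$ convergent, $d$ is bounded and $u_{1,1}$ converges by convexity to the limit of Knight and Fu. Theorem 2 thus recovers their conclusion in the present model.

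Their limiting criterion can also be used unchanged as $p$ grows. Suppose that $\gamma=1$, $\lambda=\lambda_0\sqrt n$, $\sigma$ is fixed, $\lambda_{\min}(C)$ is bounded away from zero, and the smallest nonzero $|\beta_j|$ is of larger order than $\sqrt{p/n}$. Then $|u_{1,1}|=O_p(\sqrt p)$. With probability tending to one, their criterion agrees with $V_{1,1}$ near $u_{1,1}$ and so has the same minimizer.

EXAMPLE 1. Let the covariates be independent, standardized and uniformly sub-Gaussian, for instance random signs. Take $\gamma=1$ and $\lambda=O(\sigma\sqrt n)$. If $p=o(n)$, then uniformly in $\beta$ the vector $\sqrt n\hat\beta$ is asymptotically equivalent in total variation to one with independent coordinates

$$\operatorname{sgn}(t_j)\Big(|t_j|-\frac\lambda{2\zeta\sqrt n}\Big)_+,\qquad t_j\sim N(\sqrt n\beta_j,\tau^2\sigma^2).$$

In particular, the $p$ selection indicators are jointly close to independent Bernoulli variables. For normal errors the distance is $O(p/n)$. □

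**3. Sharpness of the ranges.** The restrictions on $d$ are already needed when $\lambda=0$. In that case $d=p$ and $u_{\tau,\zeta}=\tau W$, and (10) gives $\tau^2=1/(1-p/n)$. In both examples below, $C=I$ and the errors are normal, so $\omega=0$.

EXAMPLE 2. Let the covariates be normal, so that $\Lambda=3$. Then $|\hat u|^2$ has the law of $n\sigma^2\chi^2_p/\chi^2_{n-p+1}$, with independent numerator and denominator.

Suppose that $p=o(n)$ and $p^{3/2}/n\to\infty$. Then

$$\frac{|\hat u|^2}{p\sigma^2}=1+(1+o(1))\frac pn+O_p(p^{-1/2}),\qquad \frac{|u_{1,1}|^2}{p\sigma^2}=1+O_p(p^{-1/2}).$$

Hence $d_{TV}(\hat u,u_{1,1})\to1$, and the exponent $2/3$ in Theorem 2 is sharp.

Suppose next that $p/n\to\alpha\in(0,1)$. After centering, $\sqrt{p/2}\,\log|\hat u|^2$ has the limit $N(0,1/(1-\alpha))$. The same statistic of $\tau W$ has the limit $N(0,1)$. Comparing the probabilities of the interval of length 2 about the center of the latter, and writing $\Phi$ for the standard normal distribution function, we get

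$$\liminf_{n\to\infty}\ \inf_{\tau,\zeta>0}d_{TV}(\hat u,u_{\tau,\zeta})\ge2\{\Phi(1)-\Phi(\sqrt{1-\alpha})\}\ge\alpha/5 .$$

So no choice of the two constants improves the range $d=o(n)$ or the linear dependence on $d/n$ in Theorem 1. □

EXAMPLE 3. Multiply each normal covariate vector by an independent factor equal to $0$ or $\sqrt2$ with equal probability. Condition (4) still holds, but $\Lambda$ is now of order $p$. Given the number $N\ge p$ of nonzero vectors, $|\hat u|^2$ has the law of $(n/2)\sigma^2\chi_p^2/\chi^2_{N-p+1}$. For $p=o(n)$,

$$\frac{|\hat u|^2}{p\sigma^2}=1+(2+o(1))\frac pn+O_p(p^{-1/2}).$$

The distance to $u_{\tau,\zeta}$, with $(\tau,\zeta)$ from (10), therefore tends to 1 when $p^{3/2}/n\to\infty$. Thus $\sqrt\Lambda$ in (11) cannot be replaced by a smaller power of $\Lambda$. □

**4. Other issues.**

*Sparse models.* Example 1 extends to $p>n$. Suppose that $\beta$ has $p_0\ge1$ nonzero entries, $p\to\infty$ and $p_0\log p=o(n)$. Take $\lambda=A_0\sigma\sqrt{n\log p}$ with $A_0$ a large constant. The Lasso restricted to the support of $\beta$ has $d=O(p_0\log p)$, so Theorem 1 applies to it.

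Its residual vector $\hat r$ is independent of the remaining columns. By (9), $|\hat r|\le2\sigma\sqrt n$ with probability tending to one. A union bound then gives $2|\sum_ix_{ij}\hat r_i|<\lambda$ for all the remaining $j$, again with probability tending to one. On that event the full and restricted Lasso coincide. The product approximation of Example 1 therefore holds in total variation on the support, with the constants of the restricted problem and with zeros elsewhere. This argument uses the independence of the columns, and we have not treated general correlated designs with $p>n$.

*Scope.* For fixed $p$, Knight and Fu allow deterministic designs and any errors with finite variance. Our stronger conclusions require more. Probabilities are averaged over a random design, and this averaging is essential to the proof. Some smoothness is needed for total variation, since $\hat u$ is discrete when the covariates and errors both are, but we do not claim that (5) is the weakest possible condition. The nonconvex case $\gamma<1$ is not covered.

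## APPENDIX

Let $z\sim N(0,I_p)$. For a vector field $H$ with Jacobian $\nabla H$, the Gaussian divergence is $\delta(H)=z^TH-\operatorname{tr}\nabla H$. If $H$ and $\nabla H$ are in $L^q$, $1<q<\infty$, then $E\delta(H)=0$ and

$$\|\delta(H)\|_q\le K_q\big(|EH|+\big\|\,\|\nabla H\|_F\big\|_q\big),\tag{16}$$

where $K_q$ depends only on $q$. This is Meyer's inequality [Nualart (2006), Section 1.5].

Throughout, $v:\mathbb R^p\to\mathbb R^p$ is the 4-Lipschitz gradient of a convex function. Its Jacobian $J$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq4I$.

LEMMA A. *Let $|\alpha_1|,|\alpha_2|\le1/8$, and let $z'$ solve $z'+\alpha_1v(z')=\sqrt{1+\alpha_2}\,z$. Then $z'$ has density $e^\ell$ with respect to $N(0,I)$, where*

$$\ell=\delta(\alpha_2z/2-\alpha_1v)+R,\qquad |R|\le K(\alpha_1^2+\alpha_2^2)(p+|z|^2+|v|^2).$$

PROOF. The map $z\mapsto z+\alpha_1v(z)$ is a bi-Lipschitz bijection. A change of variables gives

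$$\ell=\frac{|z|^2}2-\frac{|z+\alpha_1v|^2}{2(1+\alpha_2)}-\frac p2\log(1+\alpha_2)+\log\det(I+\alpha_1J).$$

Expand this to first order in $(\alpha_1,\alpha_2)$. □

LEMMA B. *There is a constant $c_1>0$, depending only on $\kappa$, for which the following holds. Let $x,\varepsilon,z$ be independent. Suppose that $x$ has mean $0$ and covariance $I$, satisfies (4), and has $|x|^2\le c_1n$. Suppose that $\varepsilon$ has mean $0$ and variance $\sigma^2$, and satisfies (5) with $\sigma_0=4$. Let*

$$\tfrac12\le\zeta\le1,\qquad 0\le M\le3n\sigma^2,\qquad p+E|v(z)|^2\le D\le c_1n,$$

*and put $a=x/\sqrt n$, $\chi=1/\zeta-1$ and $b^2=\zeta^2(\sigma^2+M/n)$. Let $\rho$ and $\rho_0$ be the densities with respect to $N(0,I)$ of the solutions $z'$ of*

$$z'+a\{a^Tv(z')-\varepsilon\}=z\qquad\text{and}\qquad z'+\zeta v(z')/n=\sqrt{1+b^2/n}\;z,$$

*respectively. Then $\|\rho_0-1\|_2\le K$ and*

$$\|\rho-\rho_0\|_2\le K\Big(\frac{\sqrt D\,\mathcal E}{n^2}+\frac{\sqrt\omega}{n^{3/2}}\Big),$$

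*where $\mathcal E=\sqrt{\Lambda D}+|E\operatorname{tr}J-n\chi|+\big|E|v|^2-M\big|$.*

PROOF. We represent $\rho_0-1$ and $\rho-1$ through divergences of vector fields $F_0$ and $F$, and then apply (16) to $F-F_0$. Note that $n\ge1/c_1$ is large.

*The density $\rho_0$.* Let $F_0=(b^2z/2-\zeta v)/n$. By Lemma A, $\log\rho_0=\ell=\delta(F_0)+R$. Since $|v(z)|\le K\sqrt D+4|z|$, we have

$$\|R\|_8\le KD/n^2,\qquad|\ell|\le K(D+|z|^2)/n.$$

Thus $\|e^{|\ell|}\|_4\le K$, while (16) gives $\|\ell\|_8\le K\sqrt D/n$. From $|e^\ell-1-\ell|\le\ell^2e^{|\ell|}$ we get

$$\|\rho_0-1-\delta(F_0)\|_2\le KD/n^2,\tag{17}$$

and in particular $\|\rho_0-1\|_2\le K$.

*Notation and moment bounds.* Put

$$s=a^Tz,\quad m=a^Tv(z),\quad h=|a|^2,\quad r=\varepsilon-m,\quad q=a^TJa,$$

$$e(t)=\exp(ts-t^2h/2),\qquad g=\int_0^re(t)\,dt .$$

We regard $g$ as a function of $(r,s,h)$ and denote its partial derivatives by subscripts. A bar denotes the average over $\varepsilon$, and $E_x$ the average over $x$. Let

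$$\eta=|s|+|m|+\sqrt h,\qquad L=(1+|\varepsilon|+\eta)^6\exp\{(|\varepsilon|+|m|)|s|\}.$$

Conditioning on $z$ and using (4) gives $\|\eta\|_{16}\le K\sqrt{D/n}$.

Given $x$, the variables $s$ and $a^T(v-Ev)$ are centered, $4\sqrt{c_1}$-Lipschitz functions of $z$. Also, $a^TEv$ is sub-Gaussian with constant $K\sqrt{c_1}$. Hence $s$ and $m$ are sub-Gaussian with constant $K\sqrt{c_1}$. Since $\varepsilon$ is sub-Gaussian, $\|L\|_8\le K$ when $c_1$ is small. These bounds justify the differentiations and exchanges of integrals below.

For $|t|\le|r|$, Taylor's formula gives

$$|e(t)-1|\le K\eta(1+|t|)^2e^{|rs|},\qquad|e(t)-1-ts|\le K\eta^2(1+|t|)^4e^{|rs|}.$$

The derivatives of $g$ are

$$g_r=e(r),\quad g_{rr}=(s-rh)e(r),\quad g_{rs}=re(r),\quad g_s=\int_0^rte(t)\,dt,\quad g_{ss}=\int_0^rt^2e(t)\,dt.$$

Writing $\mu_3=E\varepsilon^3$ and using $E\varepsilon=0$, we obtain

$$|\bar g|+|\bar g_{rr}|+|\bar g_{rs}|+|\bar g_{ss}-\mu_3/3|\le K\bar L\eta,\tag{18}$$

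$$|\bar g_r-1|+|\bar g_s-\sigma^2/2-\mu_3s/3|\le K\bar L\eta^2.\tag{19}$$

The right-hand sides have $L^4$ norms at most $K\sqrt{D/n}$ and $KD/n$, respectively.

*An exact identity.* We have $\nabla s=a$, $\nabla r=-Ja$ and $e'(t)=(s-th)e(t)$. For any polynomial $k(r,t)$, integration by parts in $t$ therefore gives

$$\delta\Big(a\int_0^rk(r,t)e(t)\,dt\Big)=(1+q)k(r,r)e(r)-k(r,0)+\int_0^r(qk_r-k_t)e(t)\,dt.\tag{20}$$

For fixed $(x,\varepsilon)$, the Lipschitz map $z\mapsto z-ar$ preserves each line parallel to $a$ and increases along it with slope at least 1. It is thus a bijection, and its Jacobian determinant is $1+q$. The conditional density of $z'$ with respect to $N(0,I)$ is therefore $(1+q)e(r)$. Taking $k=1$ in (20) and averaging over $(x,\varepsilon)$, we find

$$\rho-1=\delta(F),\qquad F(z)=E_x[a\bar g].\tag{21}$$

*The mean of $F-F_0$.* Let $Q=q-\chi$. As in Bellec and Zhang (2021), write $\operatorname{tr}J=z^Tv-\delta(v)$. The Poincaré inequality and (16) then give $\operatorname{Var}(\operatorname{tr}J)\le KD$. Given $z$, the variance of $x^TJx$ is at most $16\Lambda p$. Hence

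$$\|Q\|_2\le K\mathcal E/n.\tag{22}$$

Apply (20) with the three choices

$$k=1,\qquad k=r-t,\qquad k=(r+\chi t)^2-(1+\chi)^2t^2.$$

A divergence has mean zero, and $1+\chi=1/\zeta$. For each $(x,\varepsilon)$ we therefore have

$$\begin{aligned}E_zg_r&=\zeta-\zeta E_z[Qg_r],\\ E_zg&=\zeta E_zr-\zeta E_z[Qg],\\ E_zg_s&=\tfrac12\zeta^2E_zr^2-\zeta^2E_z[Q(rg+\chi g_s)].\end{aligned}$$

Now $Er^2=\sigma^2+E|v|^2/n$, and $|g_r|+|rg|+|g_s|\le KL$. The first and third identities, with (22), yield

$$|Eg_r-\zeta|+|Eg_s-b^2/2|\le K\mathcal E/n.\tag{23}$$

Since $\zeta E[ar]=-\zeta Ev/n=EF_0$, the second identity gives $E(F-F_0)=-\zeta E[aQ\bar g]$. By Hölder's inequality, (18) and (22),

$$|E(F-F_0)|\le\sup_{|u|=1}\|u^Ta\|_4\,\|Q\|_2\,\|\bar g\|_4\le K\sqrt D\,\mathcal E/n^2.\tag{24}$$

*The Jacobian of $F-F_0$.* Put $c_r(z)=E_x\bar g_r$ and $c_s(z)=E_x\bar g_s$. Differentiating (21),

$$\begin{aligned}n\nabla(F-F_0)={}&(c_s-b^2/2)I-(c_r-\zeta)J\\&+E_x[(xx^T-I)\bar g_s]-E_x[(xx^T-I)\bar g_r]\,J.\end{aligned}\tag{25}$$

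For any square integrable function $\varphi(x)$, duality and Cauchy–Schwarz give

$$|E_x[a\varphi]|^2\le E_x\varphi^2/n,\qquad\|E_x[(xx^T-I)\varphi]\|_F^2\le\Lambda E_x\varphi^2.\tag{26}$$

Because $Ea=0$, the gradients of the two scalar coefficients are

$$\nabla c_r=E_x[a\bar g_{rs}]-JE_x[a\bar g_{rr}],\qquad\nabla c_s=E_x[a(\bar g_{ss}-\mu_3/3)]-JE_x[a\bar g_{rs}].$$

By (18) and (26), both have $L^2$ norm at most $K\sqrt D/n$. The Poincaré inequality and (23) now give

$$\|c_r-\zeta\|_2+\|c_s-b^2/2\|_2\le K\mathcal E/n.$$

The Frobenius norm of the first line on the right of (25) thus has $L^2$ norm at most $K\sqrt p\,\mathcal E/n$.

In the second line, constants may be subtracted from $\bar g_r$ and $\bar g_s$. By (19) and (26), everything except the term $\mu_3s/3$ contributes at most $K\sqrt\Lambda D/n$. For that term,

$$\mu_3^2\,E_z\|E_x[(xx^T-I)s]\|_F^2=\frac{\mu_3^2}n\sum_{j=1}^p\|E[(xx^T-I)x^{(j)}]\|_F^2=\frac{\sigma^6\omega}n,$$

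where $x^{(j)}$ is the $j$th coordinate of $x$. Since $\sqrt\Lambda D\le\sqrt D\,\mathcal E$, we conclude that

$$\big\|\,\|\nabla(F-F_0)\|_F\big\|_2\le K\Big(\frac{\sqrt D\,\mathcal E}{n^2}+\frac{\sqrt\omega}{n^{3/2}}\Big).$$

By (24) and (16), the same bound holds for $\|\delta(F-F_0)\|_2$. Together with (17) and (21), this proves the lemma. □
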